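# Robust Calibrated Quantiles with Convex Level Sets Exist Only in Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Value-at-Risk has three basic properties. It is calibrated: at a uniformly random level it has the law of the risk. It is robust: it is weakly continuous at fully supported distributions. And it has convex level sets (CxLS), as elicitability and identifiability require. We ask whether any notion of quantile for random vectors can have all three, on a convex, weakly dense class of fully supported distributions. In dimension $d\ge2$, almost every member of every calibrated family fails robustness or CxLS. In dimension one, the three properties characterize Value-at-Risk up to a relabelling of the levels. No scoring function, equivariance or differentiability is assumed.

We then allow auxiliary statistics. Consider calibrated quantile maps of absolutely continuous distributions, $d\geq2$, that are injective, continuous and Lipschitz along mixtures. At a generic level, such a quantile is not a function of any finite-dimensional functional that has CxLS and is continuous in total variation. For optimal transport quantiles of smooth positive densities on a ball, this holds at every interior level.

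**Keywords:** convex level sets, multivariate quantiles, Value-at-Risk, elicitability, optimal transport

## 1 Introduction

A forecast of a risk functional can be ranked by a scoring function, or validated by an identification function, only if the functional has convex level sets (Osband (1985), Gneiting (2011)).

**Definition 1.1.** A functional $\Theta$ on a convex set $\mathcal M$ of distributions has *convex level sets (CxLS)* if $\{F\in\mathcal M:\Theta(F)=\theta\}$ is convex for each $\theta$.

For a real-valued risk, Value-at-Risk (VaR) plays two roles in this theory. First, $\mathrm{VaR}_p(F)$ has law $F$ when $p$ is uniform. This is why distortion risk measures and signed Choquet integrals are built by integrating quantiles. Second, VaR has CxLS, and it can pass this property on to others: Expected Shortfall (ES) is elicitable when reported with VaR (Fissler and Ziegel (2016)). Extending Kou and Peng (2016), Wang and Wei (2020) showed that a signed Choquet integral with CxLS is a multiple of the mean, of a mixed quantile, or of a weighted mid-range. They also found all signed Choquet integrals that have CxLS jointly with VaR.

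The functionals of Wang and Wei may be vector-valued, but the risk is a scalar. When the risk is a vector, the two roles of VaR have led to different definitions. Geometric quantiles (Chaudhuri (1996)) minimize an expected score but do not reproduce the distribution. Optimal transport quantiles (Chernozhukov et al. (2017), Hallin et al. (2021)) reproduce the distribution and underlie multivariate comonotonic risk measures (Ekeland et al. (2012)), but they are not defined by a score. Hallin and Konen (2024) compare the two notions. We ask whether a better definition could serve both roles.

**Definition 1.2.** Let $\mathcal X\subset\mathbb R^d$ be closed and convex with non-empty interior. A *model class* is a convex, weakly dense set $\mathcal M$ of distributions on $\mathcal X$, each with support $\mathcal X$.

A *quantile system* on $\mathcal M$ consists of a probability space $(U,\mu)$ of *levels* and functionals $T_u:\mathcal M\to\mathcal X$, $u\in U$, that are *calibrated*:
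$$u\mapsto T_u(F)\ \text{ is measurable and has law }F,\qquad F\in\mathcal M. \tag{1}$$

A functional on $\mathcal M$ is *robust* if it is weakly continuous on $\mathcal M$.

Finite Gaussian mixtures form a model class, as do smooth positive densities on a ball or a cube. Robustness is meant in the qualitative sense of Hampel (1971) and Cont et al. (2010), and it is required only within $\mathcal M$.

The paper makes two main contributions. First, we determine all quantile systems that are robust and have CxLS (Theorem 4.1). For $d\ge2$ there are none, and the failure occurs at almost every level. For $d=1$ there is only VaR. The proof for $d\geq 2$ rests on a fact about a single functional: a robust $\mathbb R^d$-valued functional with CxLS must, for some nearly discrete distributions, report a point away from all the atoms (Theorem 4.2).

Second, we show that the device that rescues ES is not available for regular multivariate quantiles. Suppose that the quantile map is injective, continuous and Lipschitz along mixtures. Then, at a generic level, no finite set of auxiliary statistics that are continuous in total variation restores CxLS (Theorem 5.4). For optimal transport quantiles on a ball, this is so at every interior level (Theorem 5.5).

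The closest earlier results concern scalar functionals or particular constructions. Chambers (2009) and Fadina et al. (2023) characterize quantiles through invariance under monotone transformations, which we do not assume. Steinwart et al. (2014) derive identification functions from CxLS for continuous scalar functionals, and Proposition 3.1 is a local, set-valued counterpart for vectors. Fissler and Hoga (2024) prove non-elicitability of specific systemic risk measures. González-Sanz et al. (2026) discovered that transport quantiles have an unbounded influence function when $d\ge2$. We show that unbounded influence obstructs CxLS even in the presence of auxiliary statistics. We know of no published result that covers all calibrated notions of quantile.

Section 2 gives examples, Section 3 the main tool, and Sections 4 and 5 the results. Proofs are in the Appendix.

### Notation

Throughout, $\mathcal M$ is a model class and $\mathcal P$ is the set of all distributions on $\mathcal X$, with the weak topology. We write $\|\nu\|_{\rm TV}$ for the supremum of $\int f\,\mathrm d\nu$ over $|f|\le1$, and $\|\nu\|_{\rm BL}$ for the supremum over those $f$ that are also 1-Lipschitz. The latter norm metrizes weak convergence. The point mass at $y$ is $\delta_y$, and $B(y,\rho)$ is an open ball.

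The standard simplex in $\mathbb R^{k+1}$ is $\Delta_k$, with vertices $e_0,\dots,e_k$. Its boundary, interior and volume refer to its affine hull, which we identify with $\mathbb R^k$. For $\mathbf F=(F_0,\dots,F_k)\in\mathcal M^{k+1}$ and $z\in\Delta_k$, put $\mathbf F_z=\sum_jz_jF_j$. For $A\subset\Delta_k$, put $\mathbf F_A=\{\mathbf F_z:z\in A\}$.

## 2 Examples of quantile systems and their CxLS properties

Any two of calibration, robustness and CxLS can hold together. In Example 2.1, $d\ge2$ and $\mathcal M$ is the class $\mathcal M_{\rm sm}$ of positive $C^\infty$ densities on the closed unit ball.

**Example 2.1.**

(i) *Transport quantiles are calibrated and robust.* Let $\mu$ be uniform on the open unit ball $U$. Put $Q_u(F)=\nabla\varphi_F(u)$, where $\varphi_F$ is convex and $\nabla\varphi_F$ pushes $\mu$ to $F$. On $U$, the potential is smooth with positive definite Hessian (Caffarelli (1992)). If $F_n\to F$ weakly, the normalized potentials converge uniformly, because they are 1-Lipschitz and the limit is unique. Hence their gradients converge locally uniformly (Rockafellar (1970, Theorem 25.7)).

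(ii) *Rosenblatt quantiles are calibrated and have CxLS.* For $u$ uniform on $(0,1)^d$ and $Y\sim F$, let $x_j$ be the $u_j$-quantile of $Y_j$ given $Y_1=x_1,\dots,Y_{j-1}=x_{j-1}$ (Rosenblatt (1952)). The condition $T_u(F)=x$ is a system of $d$ linear equations in the density. The coordinate $x_2$ is the CoVaR of Adrian and Brunnermeier (2016).

(iii) *Marginal quantiles are robust and have CxLS.* The vector of marginal VaRs has both properties, but it violates (1).

The next example shows that auxiliary statistics can circumvent the problem if space-filling curves are allowed. Such curves are used for multivariate inversion in simulation; see Gerber and Chopin (2015).

**Example 2.2.** Let $\mathcal M$ be the class of positive continuous densities on $[0,1]^d$, and let $\gamma:[0,1]\to[0,1]^d$ be the Hilbert curve. It preserves Lebesgue measure and has a Borel right inverse $v$ that is continuous almost everywhere. For $u\in(0,1)$, the functional $q_u(F)=\mathrm{VaR}_u(F\circ v^{-1})$ is robust and has CxLS. The functionals $T_u=\gamma\circ q_u$ form a robust quantile system, and the pair $(q_u,T_u)$ has CxLS.

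## 3 CxLS in multi-dimension

Let $\Theta:\mathcal M\to\mathbb R^m$ be non-constant. A pair $(\mathbf F,a)\in\mathcal M^{k+1}\times\Delta_k$, $k\ge1$, is *enclosing* if
$$\Theta(\mathbf F_a)\notin\Theta(\mathbf F_{\partial\Delta_k}).$$
The *rank* of $\Theta$ is the supremum of the $k$ for which an enclosing pair exists. It replaces the rank of a derivative, which need not exist.

**Proposition 3.1.** *Let $\Theta:\mathcal M\to\mathbb R^m$ be non-constant, have CxLS, and be continuous for $\|\cdot\|$, which is either $\|\cdot\|_{\rm BL}$ or $\|\cdot\|_{\rm TV}$. Its rank $k$ satisfies $1\le k\le m$.*

*Let $(\mathbf F,a)$ be an enclosing pair with $a\in\Delta=\Delta_k$. There are an open set $W\ni\Theta(\mathbf F_a)$ and numbers $r>0$ and $s\in(0,\min\{1,r/2\})$ such that the sets*
$$E=W\cap\Theta(\mathbf F_\Delta),\qquad Z_0(\theta)=\{z\in\Delta:\Theta(\mathbf F_z)=\theta\},$$
$$Z(\theta,H)=\{z\in\Delta:\Theta((1-s)\mathbf F_z+sH)=\theta\},\qquad H\in\mathcal M,$$
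*have the following properties.*

*(i) If $\mathbf G\in\mathcal M^{k+1}$ and $\|G_j-F_j\|<r$ for all $j$, then $W\cap\Theta(\mathbf G_{\partial\Delta})=\emptyset$ and $W\cap\Theta(\mathbf G_\Delta)=E$.*

*(ii) The correspondence $Z$ has closed graph. For $\theta\in E$, its values are non-empty and convex, and*
$$Z(\theta,\lambda H+(1-\lambda)H')=\lambda Z(\theta,H)+(1-\lambda)Z(\theta,H'),\qquad\lambda\in[0,1].$$

*(iii) If $\Theta(H)=\theta\in E$, then $Z_0(\theta)\subset Z(\theta,H)$.*

Thus $\Theta$ locally satisfies an estimating equation that is affine in the distribution and *bounded*, since $Z$ takes values in $\Delta$. This boundedness is what conflicts with calibration.

## 4 Main characterization result

**Theorem 4.1.** *Let $(T_u)_{u\in U}$ be a quantile system on a model class $\mathcal M$.*

*(i) If $d\ge2$, the levels $u$ at which $T_u$ is robust and has CxLS lie in a $\mu$-null set.*

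*(ii) If $d=1$, then $T_u$ is robust and has CxLS for almost every $u$ if and only if there is a uniformly distributed $p:U\to(0,1)$ such that, for almost every $u$, $T_u=\mathrm{VaR}_{p(u)}$ on $\mathcal M$.*

The space of levels is arbitrary, and only measurability in $u$ is assumed. In particular, $u\mapsto T_u(F)$ need not be monotone, continuous or injective. In Example 2.1, transport quantiles therefore lack CxLS at almost every level, and Rosenblatt quantiles lack robustness at almost every level.

Part (i) follows from the next result, which concerns one functional and does not involve calibration.

**Theorem 4.2.** *Let $d\ge2$, and let $T:\mathcal M\to\mathbb R^d$ be robust with CxLS. For some $N$, there exist*

- *non-empty open sets $B_1,\dots,B_N\subset\operatorname{int}\mathcal X$,*
- *open sets $\mathcal V_1,\dots,\mathcal V_N\subset\mathcal P$ with $\delta_y\in\mathcal V_\alpha$ for all $y\in B_\alpha$, and*
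- *a non-empty, relatively open set $\mathcal W\subset\Delta_{N-1}$,*

*such that*
$$T\Big(\sum_{\alpha=1}^Nw_\alpha K_\alpha\Big)\notin B_1\cup\dots\cup B_N\qquad\text{for all }w\in\mathcal W\text{ and }K_\alpha\in\mathcal V_\alpha\cap\mathcal M. \tag{2}$$

For generic weights, VaR of a nearly discrete distribution lies near an atom. Theorem 4.2 says that no robust functional with CxLS behaves in this way when $d\ge2$.

The idea of the proof is as follows. If $T$ has rank one, it locally moves along a curve, and the atoms can be placed off that curve. If $T$ has rank $k\ge2$, an atom of mass $1/n$ attracts $T$ only on a set of diameter $O(1/n)$ in a $k$-dimensional family of weights. So $O(n)$ such atoms attract it on a set of volume $O(n^{1-k})$, which cannot cover the family.

## 5 Elicitability, identifiability and auxiliary statistics

### 5.1 Scoring and identification functions

Let $\mathcal X$ be compact. Call a bounded Borel function $S:\mathcal X\times\mathcal X\to\mathbb R^l$ *regular* if, for all $x\in\mathcal X$ and $F\in\mathcal M$, it is continuous at $(x,y)$ for $F$-almost every $y$. All continuous scores are regular. So is the usual identification function of VaR, when the distributions have no atoms.

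The function $S$ *identifies* $T$ if $T(F)$ is the unique zero of $x\mapsto\int S(x,y)\,\mathrm dF(y)$ for each $F\in\mathcal M$. For $l=1$, it *elicits* $T$ if $T(F)$ is the unique minimizer of this map.

**Corollary 5.1.** *Let $d\ge2$ and let $\mathcal X$ be compact. In any quantile system, for almost every $u$, no regular function elicits or identifies $T_u$.*

### 5.2 Auxiliary statistics

The following notion is a relaxation of finite elicitation complexity (Frongillo and Kash (2021)).

**Definition 5.2.** A functional $T$ has *finite CxLS complexity* if $T=g\circ\Theta$, where $g$ is any map and $\Theta:\mathcal M\to\mathbb R^m$, for some $m$, has CxLS and is continuous in total variation.

It is *mixture-Lipschitz* if, for all $k$, $\mathbf F\in\mathcal M^{k+1}$ and $a\in\operatorname{int}\Delta_k$, we have $|T(\mathbf F_z)-T(\mathbf F_a)|=O(|z-a|)$ as $z\to a$.

For instance, ES has finite CxLS complexity on a compact interval, with $\Theta=(\mathrm{VaR}_p,\mathrm{ES}_p)$.

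**Proposition 5.3.** *If $T:\mathcal M\to\mathbb R^d$ is mixture-Lipschitz and has finite CxLS complexity, then there are $F\in\mathcal M$ and $\Lambda\in\mathbb N$ such that*
$$|T((1-\varepsilon)F+\varepsilon H)-T(F)|\le\Lambda\varepsilon\qquad\text{for all }H\in\mathcal M,\ 0\le\varepsilon\le1/\Lambda. \tag{3}$$
*One may take $F$ in any prescribed subset of $\mathcal M$ that is dense in total variation and closed under rational mixtures.*

**Theorem 5.4.** *Let $d\ge2$, let $\mathcal M$ consist of absolutely continuous distributions, and let $U\subset\mathbb R^d$ be open. Suppose that a quantile system satisfies:*

*(a) $u\mapsto T_u(F)$ is injective for every $F$;*

*(b) $(u,F)\mapsto T_u(F)$ is continuous, with the total variation metric on $\mathcal M$;*

*(c) every $T_u$ is mixture-Lipschitz.*

*Then the levels at which $T_u$ has finite CxLS complexity form a meagre subset of $U$.*

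The auxiliary statistics and their number may depend on $u$ in any way. Example 2.2 shows that calibration and robustness alone would not suffice. Transport quantiles satisfy (a)–(c), and for them there are no exceptional levels.

**Theorem 5.5.** *Let $d\ge2$. For every $u$ in the open unit ball, the transport quantile $Q_u$ on $\mathcal M_{\rm sm}$ does not have finite CxLS complexity.*

## 6 Discussions

On the line, one functional represents the distribution, is robust, and can be scored. For random vectors, a definition of quantile has to give up one of these, and Example 2.1 shows that each choice is available.

Our results concern the full calibration property (1). They do not cover the weaker requirement that quantile regions have prescribed probabilities. It also remains open to classify the non-robust quantile systems with CxLS, and to decide whether the exceptional set in Theorem 5.4 is always null.

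## A Proofs of the main results

### A.1 Proofs in Section 3

We use standard properties of the Brouwer degree, including invariance under homotopies with varying domain; see Lloyd (1978). In the next two lemmas, $\Delta=\Delta_k$ with $k\ge1$, and $\tau:\Delta\to\mathbb R^m$ is continuous with convex fibres.

**Lemma A.1.** *Let $B$ be a closed ball centred at $\tau(a)$ and disjoint from $\tau(\partial\Delta)$. Let $C\subset\Delta\setminus\{a\}$ be compact, contain $\tau^{-1}(\partial B)$, and meet each fibre in a convex, possibly empty, set. Then there is a smooth $\psi:\mathbb R^m\to\mathbb R^k$ such that $\psi\circ\tau\ne0$ on $C$ and*
$$\deg(\psi\circ\tau,\ \tau^{-1}(\operatorname{int}B),\ 0)=1.$$

*Proof.* For each $\theta\in\mathbb R^m$, separation gives $v_\theta\in\mathbb R^k$ with $\langle v_\theta,z-a\rangle>0$ on $C\cap\tau^{-1}(\theta)$. The compact set $\tau(\{z\in C:\langle v_\theta,z-a\rangle\le0\})$ does not contain $\theta$, so $v_\theta$ also works for the fibres over a neighbourhood of $\theta$. A smooth partition of unity gives $\psi$ with $\langle\psi(\tau(z)),z-a\rangle>0$ on $C$.

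The set $\tau^{-1}(\operatorname{int}B)$ is open in $\mathbb R^k$ and contains $a$, and its boundary lies in $C$. Hence the linear homotopy from $\psi\circ\tau$ to $z\mapsto z-a$ has no zero on that boundary. □

Part (a) of the next lemma says that $\tau^{-1}$ is a minimal convex-valued upper semicontinuous correspondence. The deduction of (b) and (c) follows the standard theory of such correspondences; see Phelps (1993).

**Lemma A.2.** *Let $O\subset\mathbb R^m\setminus\tau(\partial\Delta)$ be open, and put $D=O\cap\tau(\Delta)$.*

*(a) If $\Gamma$ is a relatively closed subset of $\tau^{-1}(O)$ that meets every fibre over $D$ in a non-empty convex set, then $\Gamma=\tau^{-1}(O)$.*

*(b) If a closed convex set $Q$ meets the fibres over a dense subset of $D$, then $\tau^{-1}(O)\subset Q$.*

*(c) The fibres are singletons over a dense $G_\delta$ subset of $D$.*

*Proof.* (a) Suppose that $a\in\tau^{-1}(O)\setminus\Gamma$. Take a closed ball $B\subset O$ centred at $\tau(a)$, and apply Lemma A.1 with
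$$C=(\Gamma\cap\tau^{-1}(B))\cup\tau^{-1}(\partial B).$$
Every non-empty fibre over $B$ meets $C$. So $\psi\circ\tau$ has no zero on $\tau^{-1}(B)$, although its degree is one. This is a contradiction.

(b) The set $\tau(Q\cap\Delta)$ is closed, so it contains $D$. Apply (a) to $Q\cap\tau^{-1}(O)$.

(c) Fix a coordinate $j$ and $\eta>0$. By compactness, the $\theta\in D$ over whose fibre $z_j$ varies by less than $\eta$ form a relatively open set. To see that this set is dense, let $O'\subset O$ be open and meet $D$, and put $h=\sup\{z_j:\tau(z)\in O'\}$. The half-space $\{z_j\le h-\eta/2\}$ does not contain $\tau^{-1}(O')$. By (b), it misses some non-empty fibre over $O'$, and on that fibre $z_j$ varies by at most $\eta/2$. Since $D$ is locally compact, Baire's theorem completes the proof. □

*Proof of Proposition 3.1.* If $\Theta(F_0)\ne\Theta(F_1)$, then $\Theta$ takes a third value on the segment between $F_0$ and $F_1$. So the rank is at least one.

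Given any enclosing pair with $a\in\Delta_k$, apply Lemma A.1 to $\tau(z)=\Theta(\mathbf F_z)$, a small ball $B$, and $C=\tau^{-1}(\partial B)$. Since the degree is non-zero, the smooth map $\psi:\mathbb R^m\to\mathbb R^k$ covers a neighbourhood of $0$. Hence $k\le m$.

Now let $k$ be the rank. Take an open ball $W\ni\Theta(\mathbf F_a)$ whose closure misses $\Theta(\mathbf F_{\partial\Delta})$. The closed set $\Theta^{-1}(\overline W)$ has positive distance $r$ from the compact set $\mathbf F_{\partial\Delta}$. Call $\mathbf G$ *admissible* if $\|G_j-F_j\|<r$ for all $j$. Admissible tuples form a convex set and satisfy the first assertion of (i). Fix $0<s<\min\{1,r/2\}$. Then $((1-s)F_j+sH)_j$ is admissible for every $H\in\mathcal M$.

(i) We change one vertex at a time. So let $\mathbf G$ and $\mathbf G'$ be admissible and differ only in one coordinate, say coordinate $0$. Put
$$\tau_\lambda(z)=\Theta((1-\lambda)\mathbf G_z+\lambda\mathbf G'_z),\qquad\lambda\in[0,1].$$
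By symmetry, it suffices to rule out a value $\theta\in W\cap\tau_0(\Delta)$ outside $\tau_1(\Delta)$. Suppose that there is one, and take a closed ball $B\subset W\setminus\tau_1(\Delta)$ centred at $\theta$.

The values of the maps $\tau_\lambda$ are the values of $\Theta$ on the mixtures of $G_0,G_0',G_1,\dots,G_k$. By maximality of $k$, each such value is also taken on $\partial\Delta_{k+1}$. Two facets of $\Delta_{k+1}$ give $\tau_0(\Delta)$ and $\tau_1(\Delta)$. The other facets give values in the sets $\tau_\lambda(\partial\Delta)$, which miss $W$. Therefore
$$B\cap\tau_\lambda(\Delta)\subset\tau_0(\Delta)\qquad\text{for all }\lambda.$$

Take $\psi$ from Lemma A.1 for $\tau_0$, with $C=\tau_0^{-1}(\partial B)$. By the last display, $\psi(\tau_\lambda(z))\ne0$ whenever $\tau_\lambda(z)\in\partial B$. Thus $\deg(\psi\circ\tau_\lambda,\tau_\lambda^{-1}(\operatorname{int}B),0)$ does not depend on $\lambda$. It equals one at $\lambda=0$, whereas the domain is empty at $\lambda=1$. This contradiction proves (i).

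(ii) Continuity gives the closed graph, CxLS gives convexity, and (i) gives non-emptiness. Put
$$\tau(z)=\Theta\big((1-s)\mathbf F_z+s(\lambda H+(1-\lambda)H')\big),\qquad \Gamma=\bigcup_{\theta\in E}\big(\lambda Z(\theta,H)+(1-\lambda)Z(\theta,H')\big).$$
By CxLS, $\tau$ equals $\theta$ on the set in this union indexed by $\theta$. That set is non-empty and convex. Since $Z$ has closed graph and $\Delta$ is compact, $\Gamma$ is relatively closed in $\tau^{-1}(W)$. Lemma A.2(a) gives $\Gamma=\tau^{-1}(W)$, which is the required identity.

(iii) This is immediate from CxLS. □

### A.2 Proofs in Section 4

Fix a countable, weakly dense set $\mathcal M_*\subset\mathcal M$ that is closed under rational mixtures. In the next lemma we apply Proposition 3.1 to a robust $T:\mathcal M\to\mathbb R^d$ with CxLS, using $\|\cdot\|_{\rm BL}$.

**Lemma A.3.** *Let $O\subset E$ and $O'\subset\operatorname{int}\mathcal X$ be non-empty and open in $\mathbb R^d$, and let $\eta>0$. There are a non-empty open set $B\subset O$, a point $y\in O'$ and an open neighbourhood $\mathcal V$ of $\delta_y$ in $\mathcal P$ such that*
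$$\operatorname{diam}\bigcup\{Z(x,K):x\in B,\ K\in\mathcal V\cap\mathcal M_*\}\le\eta.$$

*Proof.* By Lemma A.2(c), there is a dense $G_\delta$ set $O_*\subset O$ such that $Z(x,K)$ is a singleton for all $x\in O_*$ and $K\in\mathcal M_*$. Fix $x\in O_*$, and let $v(K)$ be one coordinate of this singleton. By Proposition 3.1(ii), $v$ is bounded and weakly continuous on $\mathcal M_*$, and it respects rational mixtures.

Let $\overline v(y)$ and $\underline v(y)$ be the upper and lower limits of $v(K)$ as $K\to\delta_y$ within $\mathcal M_*$. These functions are bounded and semicontinuous. Fix $F\in\mathcal M_*$. By the strong law of large numbers, there are $y_1,y_2,\dots\in\mathcal X$ with
$$\frac1n\sum_{i\le n}\delta_{y_i}\to F\quad\text{weakly},\qquad\frac1n\sum_{i\le n}\overline v(y_i)\to\int\overline v\,\mathrm dF.$$
Choose $K_i\in\mathcal M_*$ with $\|K_i-\delta_{y_i}\|_{\rm BL}<1/i$ and $|v(K_i)-\overline v(y_i)|<1/i$. Then $n^{-1}\sum_{i\le n}K_i\to F$, so $v(F)=\int\overline v\,\mathrm dF$. In the same way, $v(F)=\int\underline v\,\mathrm dF$.

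Hence $\overline v=\underline v$ holds $F$-almost everywhere, for every coordinate. Since $F(O')>0$, there is $y\in O'$ such that the singleton $Z(x,K)$ converges as $K\to\delta_y$ within $\mathcal M_*$.

Consequently, for each $x\in O_*$ there is a pair $(\mathcal V,Q)$ with
$$Z(x,K)\subset Q\qquad\text{for all }K\in\mathcal V\cap\mathcal M_*.$$
Here $\mathcal V$ belongs to a fixed countable base of $\mathcal P$ and contains $\delta_y$ for some $y\in O'$, and $Q$ is a closed ball in $\mathbb R^{k+1}$ of diameter $\eta$ with rational centre. There are countably many such pairs. By Baire's theorem, one of them works for a set of points $x$ that is dense in some open ball $B\subset O$. By Lemma A.2(b), it works for all $x\in B$. □

*Proof of Theorem 4.2.* If $T$ is constant, take $N=1$, $\mathcal V_1=\mathcal P$, and a ball $B_1$ that omits the value of $T$. Otherwise let $k$ be its rank. By Lemma A.2(c), we can choose the enclosing pair so that $x_0=T(\mathbf F_a)$ satisfies $Z_0(x_0)=\{a\}$. We use the notation of Proposition 3.1, with $\|\cdot\|=\|\cdot\|_{\rm BL}$.

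*Step 1: a neighbourhood of $\mathbf F$.* If $z\in Z(x_0,F_j)$, then $(1-s)z+se_j=a$. So $Z(x_0,F_j)=\{p_j\}$, where $p_j=(a-se_j)/(1-s)$. For $z,z'\in\Delta$, we have $\sum_j(z_j-z_j')p_j=-s(z-z')/(1-s)$. Therefore, with $\kappa=s/(2k+2)$,
$$\Big|\sum_j(z_j-z'_j)q_j\Big|\ge\frac s2|z-z'|\qquad\text{whenever }|q_j-p_j|<\kappa\text{ for all }j. \tag{4}$$

As $Z$ has closed graph, there are an open set $W'$ with $x_0\in W'\subset W$ and a number $r'\in(0,r]$ such that
$$Z(x,G)\subset B(p_j,\kappa)\qquad\text{for }x\in W'\text{ and }\|G-F_j\|<r'. \tag{5}$$
Put $E'=E\cap W'$. By continuity and Proposition 3.1(i), after decreasing $r'$ there is a relatively open ball $\Delta'\subset\operatorname{int}\Delta$ around $a$ such that
$$T(\mathbf G_z)\in E'\qquad\text{if }z\in\Delta'\text{ and }\|G_j-F_j\|<r'\text{ for all }j. \tag{6}$$

*Step 2: placing the atoms.* Choose $n>3/r'$ and points $y_{ij}\in\operatorname{int}\mathcal X$, for $1\le i\le n$ and $0\le j\le k$, such that $\|n^{-1}\sum_i\delta_{y_{ij}}-F_j\|<r'/3$ for all $j$. This is possible for all large $n$. If $k\ge2$, we also require
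$$(k+1)\,n\,\big(40/(sn)\big)^k<\operatorname{vol}(\Delta'). \tag{7}$$
The indices are the $N=(k+1)n$ pairs $\alpha=(i,j)$. Initially, let $\mathcal V_\alpha$ be the open ball of radius $r'/3$ around $\delta_{y_\alpha}$, and let $B_\alpha=\{y\in\operatorname{int}\mathcal X:\delta_y\in\mathcal V_\alpha\}$.

We now shrink these sets finitely many times. They stay open and non-empty, and $\delta_y\in\mathcal V_\alpha$ continues to hold for $y\in B_\alpha$.

Since $E'$ is the intersection of an open set and a closed set, we can arrange that each $B_\alpha$ is either contained in $E'$ or disjoint from it. In the first case, call $\alpha$ *active*. By Lemma A.2(c) and compactness, we can further arrange that
$$\operatorname{diam}\bigcup\{Z_0(x):x\in B_\alpha\}\le1/n\qquad\text{for active }\alpha. \tag{8}$$

Next, go through the pairs $(\alpha,\beta)$ with $\alpha$ active and $\beta\ne\alpha$. Apply Lemma A.3 with $O=B_\alpha$, $O'=B_\beta$ and $\eta=1/n$. Replace $B_\alpha$ by $B$, $\mathcal V_\beta$ by $\mathcal V_\beta\cap\mathcal V$, and $B_\beta$ by $\{y\in B_\beta:\delta_y\in\mathcal V\}$. Shrinking preserves the bounds already obtained. So in the end
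$$\operatorname{diam}\bigcup\{Z(x,K):x\in B_\alpha,\ K\in\mathcal V_\beta\cap\mathcal M_*\}\le1/n\qquad\text{for active }\alpha\text{ and }\beta\ne\alpha. \tag{9}$$

If $k=1$, no index is active. To see this, identify $\Delta$ with $[0,1]$, and suppose that the image of $\tau(z)=T(\mathbf F_z)$ contains an open ball $B$. Take $z_1<z_2<z_3$ with distinct images in $B$. Since fibres are intervals, the closed sets $\tau([0,z_2])$ and $\tau([z_2,1])$ meet only at $\tau(z_2)$. They then disconnect $B\setminus\{\tau(z_2)\}$, which is impossible for $d\ge2$.

*Step 3: each atom attracts few weights.* Consider weights $w_{ij}=z_j\omega_{ij}$, where $z\in\Delta'$ and each $(\omega_{ij})_i$ is a probability vector with $\sum_i|\omega_{ij}-1/n|<1/n$. Let $K_{ij}\in\mathcal V_{ij}\cap\mathcal M_*$, and put $G_j=\sum_i\omega_{ij}K_{ij}$. Then $\|G_j-F_j\|<r'$. By (6), $x=T(\mathbf G_z)$ belongs to $E'$. So $x\in B_\alpha$ is possible only for active $\alpha$.

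For each active $\alpha$, fix reference points that do not depend on $z$, $\omega$ or the $K_{ij}$:
$$x_\alpha\in B_\alpha,\qquad b_\alpha\in Z_0(x_\alpha),\qquad c^\alpha_{ij}\in Z(x_\alpha,K^*_{ij}),$$
where the $K^*_{ij}\in\mathcal V_{ij}\cap\mathcal M_*$ are also fixed. Put $q^\alpha_j=n^{-1}\sum_ic^\alpha_{ij}$. This point lies in $Z(x_\alpha,n^{-1}\sum_iK^*_{ij})$, so $|q_j^\alpha-p_j|<\kappa$ by (5).

Suppose that $x\in B_\alpha$, and take $b\in Z_0(x)$. By parts (iii) and (ii) of Proposition 3.1,
$$b=\sum_{i,j}z_j\omega_{ij}c_{ij}\qquad\text{for some }c_{ij}\in Z(x,K_{ij}).$$
Replacing each $\omega_{ij}$ by $1/n$ changes this sum by at most $1/n$, since points of $\Delta$ have norm at most one. By (9), $|c_{ij}-c^\alpha_{ij}|\le1/n$ for $(i,j)\ne\alpha$. For $(i,j)=\alpha$, this distance is at most $2$, and the term now has weight at most $1/n$. Finally, $|b-b_\alpha|\le1/n$ by (8). Adding these bounds gives
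$$z\in D_\alpha:=\Big\{z'\in\Delta:\Big|\sum_jz'_jq^\alpha_j-b_\alpha\Big|\le\frac5n\Big\}.$$

By (4), the closed set $D_\alpha$ has diameter at most $20/(sn)$, and hence volume at most $(40/(sn))^k$. Let $\Delta''$ be $\Delta'$ with the sets $D_\alpha$, $\alpha$ active, removed. It is relatively open. It is non-empty by (7) if $k\ge2$, and it equals $\Delta'$ if $k=1$.

Let $\mathcal W$ consist of the weights above with $z\in\Delta''$. Since $z_j=\sum_iw_{ij}>0$ and $\omega_{ij}=w_{ij}/z_j$, the set $\mathcal W$ is non-empty and relatively open. We have proved (2) for $K_\alpha\in\mathcal V_\alpha\cap\mathcal M_*$. It extends to $\mathcal V_\alpha\cap\mathcal M$ because $T$ is robust and the $B_\alpha$ are open. □

*Proof of Theorem 4.1(i).* For each rational $y\in\operatorname{int}\mathcal X$, fix $K_{y,l}\in\mathcal M$ with $K_{y,l}\to\delta_y$ as $l\to\infty$. A *datum* consists of rational points $y_1,\dots,y_N\in\operatorname{int}\mathcal X$, a rational probability vector $w$, a rational $\rho>0$ and an integer $l_0$. For a datum, put
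$$G_l=\sum_\alpha w_\alpha K_{y_\alpha,l},\qquad O=\bigcup_\alpha B(y_\alpha,\rho),$$
$$A=\{u:T_u(G_l)\notin O\text{ for all }l\ge l_0\}.$$
By (1), $\mu(A)\le G_l(\mathcal X\setminus O)$ for every $l\ge l_0$, and the right side tends to zero. So $A$ is null.

If $T_u$ is robust and has CxLS, Theorem 4.2 shows that $u\in A$ for some datum. There are only countably many data. □

*Proof of Theorem 4.1(ii).* On $\mathcal M$, the left and right $p$-quantiles agree for $p\in(0,1)$. So $\mathrm{VaR}_p$ is robust and has CxLS, which proves the "if" part.

For the converse, discard a null set so that every $T_u$ is robust with CxLS. We regard $T(F):u\mapsto T_u(F)$ as a random variable on $(U,\mu)$, and write $F(x)=F((-\infty,x])$. Along any segment of $\mathcal M$, the functional $T_u$ is continuous with interval fibres, hence monotone. Thus $\{T_u\le x\}$ and $\{T_u>x\}$ are both convex.

*Step 1.* Let $x\in\operatorname{int}\mathcal X$ be an atom of neither $F$ nor $G$. Put $c=F(x)$ and $c'=G(x)$, and suppose that $c'<c$. We claim that
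$$\mu\big(T(G)\le x<T(F)\big)=0. \tag{10}$$

Choose $L_n,L_n'\in\mathcal M$ converging weakly to the conditional laws of $F,G$ on $(-\infty,x)$. Choose $R_n,R_n'\in\mathcal M$ converging to their conditional laws on $(x,\infty)$. By (1), the event
$$\Omega_n=\big\{\max(T(L_n),T(L_n'))\le x<\min(T(R_n),T(R_n'))\big\}$$
has probability tending to one. For $L,R\in\mathcal M$, let $\ell(L,R)$ be the Lebesgue measure of
$$\{\lambda\in[0,1]:T(\lambda L+(1-\lambda)R)>x\}.$$
The functional here is measurable in $u$ and continuous in $\lambda$. So Fubini's theorem and (1) give
$$\mathbb E[\ell(L,R)]=1-\tfrac12(L(x)+R(x)). \tag{11}$$

Write $\ell=\ell(L_n,R_n)$ and $\ell'=\ell(L_n',R_n)$. On $\Omega_n$, the convex set $\{T_u\le x\}$ contains the points with $\lambda>\ell$ on the segment from $R_n$ to $L_n$. It also contains those with $\lambda>\ell'$ on the segment from $R_n$ to $L_n'$, together with $L_n$ and $L_n'$. Intersecting the convex hull of these points with the segment from $R_n$ to $(L_n+L_n')/2$ gives
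$$\ell\Big(\frac{L_n+L_n'}2,R_n\Big)\le\frac{2\ell\ell'}{\ell+\ell'}\le\frac{\ell+\ell'}2-\frac{(\ell-\ell')^2}4,$$
where $0/0=0$. By (11), the left side and $(\ell+\ell')/2$ have the same expectation. All these variables are bounded and $\mu(\Omega_n)\to1$, so $\ell-\ell'\to0$ in probability.

The same argument applies to the convex set $\{T_u>x\}$ and the lengths $1-\ell(L_n',R_n)$ and $1-\ell(L_n',R_n')$. Combining the two conclusions,
$$\ell(L_n,R_n)-\ell(L_n',R_n')\to0\quad\text{in probability}.$$

Now $F_n=cL_n+(1-c)R_n\to F$ and $G_n=c'L_n'+(1-c')R_n'\to G$. On $\Omega_n$, the inequalities $T(G_n)\le x<T(F_n)$ force $\ell(L_n,R_n)\ge c$ and $\ell(L_n',R_n')\le c'$. Their probability therefore tends to zero. Robustness and Fatou's lemma give $\mu(T(G)<x<T(F))=0$. Since $\mu(T(G)=x)=0$, this proves (10).

*Step 2.* Let $Y\subset\operatorname{int}\mathcal X$ be a countable dense set containing no atom of any member of $\mathcal M_*$. For $F\in\mathcal M_*$ and $x\in Y$, put $A_{F,x}=\{T(F)\le x\}$, an event of probability $F(x)$.

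Suppose that $G(x')<F(x)$, where $G\in\mathcal M_*$ and $x'\in Y$. By approximating a two-point distribution, we can choose $H\in\mathcal M_*$ such that $H(x)$ and $H(x')$ both lie in $(G(x'),F(x))$ and are arbitrarily close. By (10), almost surely
$$A_{G,x'}\subset A_{H,x'}\qquad\text{and}\qquad A_{H,x}\subset A_{F,x}.$$
Also $\mu(A_{H,x'}\setminus A_{H,x})\le|H(x')-H(x)|$. Hence $A_{G,x'}\subset A_{F,x}$ almost surely.

Define $p(u)=\inf\{F(x):F\in\mathcal M_*,\ x\in Y,\ u\in A_{F,x}\}$, with $\inf\emptyset=1$. Outside a single null set,
$$\{p<F(x)\}\subset A_{F,x}\subset\{p\le F(x)\}\qquad\text{for all }F\in\mathcal M_*,\ x\in Y.$$
The numbers $F(x)$ are dense in $(0,1)$, so $p$ is uniform.

Let $u$ lie outside this null set, with $p(u)\in(0,1)$, and let $F\in\mathcal M_*$ and $q=\mathrm{VaR}_{p(u)}(F)$. For $x\in Y$ above $q$, full support gives $F(x)>p(u)$, so $T_u(F)\le x$. For $x\in Y$ below $q$, we have $F(x)<p(u)$, so $T_u(F)>x$. Thus $T_u(F)=q$. Robustness extends this equality to $\mathcal M$. □

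### A.3 Proofs in Section 5

*Proof of Corollary 5.1.* Suppose that a regular $S$ elicits or identifies $T$. Then $T$ has CxLS, because $\int S(x,y)\,\mathrm dF(y)$ is affine in $F$. If $x_n\to x$ and $F_n\to F$ in $\mathcal M$, then $\delta_{x_n}\otimes F_n\to\delta_x\otimes F$. By the continuous mapping theorem, the integral is therefore jointly continuous in $(x,F)$.

Hence a limit of minimizers is a minimizer, and a limit of zeros is a zero. By uniqueness and compactness of $\mathcal X$, the functional $T$ is robust. Apply Theorem 4.1(i). □

*Proof of Proposition 5.3.* Write $T=g\circ\Theta$. We may assume that $\Theta$ is non-constant, and apply Proposition 3.1 with $\|\cdot\|_{\rm TV}$. Being enclosing is an open condition. So we can take the $F_j$ in the prescribed set and $a$ rational. Put $F=\mathbf F_a$, $G=(1-\varepsilon)F+\varepsilon H$ and $\theta=\Theta(G)$.

For $\varepsilon$ below a threshold independent of $H$, we have $\theta\in W$, and the tuple $((1-\varepsilon)F_j+\varepsilon H)_j$ is admissible. Thus $\theta\in E$. Let $b$ be a point of $Z_0(\theta)$ nearest to $a$. By parts (iii) and (ii) of Proposition 3.1,
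$$b=(1-\varepsilon)p+\varepsilon q\qquad\text{with }p\in Z(\theta,F),\ q\in Z(\theta,H).$$
So $|b-p|\le2\varepsilon$. By the definition of $Z$, the point $(1-s)p+sa$ lies in $Z_0(\theta)$. Therefore
$$|b-a|\le(1-s)|p-a|\le(1-s)(|b-a|+2\varepsilon),$$
which gives $|b-a|\le2\varepsilon/s$. Finally, $T(G)=g(\theta)=T(\mathbf F_b)$, and (3) follows because $T$ is mixture-Lipschitz. □

*Proof of Theorem 5.4.* The class $\mathcal M$ is separable in total variation. Fix a countable dense subset closed under rational mixtures. For $F$ in this subset and $\Lambda\in\mathbb N$, let $A(F,\Lambda)$ be the set of $u$ for which $T_u$ satisfies (3). This set is closed in $U$ by (b). By Proposition 5.3, it suffices to show that it has empty interior.

Suppose that $A(F,\Lambda)$ contains a closed ball $D$ with centre $u_0$. Take a closed ball $B$ around $T_{u_0}(F)$ that misses $\{T_u(F):u\in\partial D\}$. The continuous injection $u\mapsto T_u(F)$ has degree $\pm1$ on $\operatorname{int}D$ at each point of $B$. By (3), the same is true for $G=(1-\varepsilon)F+\varepsilon H$, for all $H\in\mathcal M$ and all sufficiently small $\varepsilon$. Hence $B\subset\{T_u(G):u\in D\}\subset\mathcal X$. By (a), $T_u(G)\in B$ is then possible only for $u\in D$.

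Given a ball $B(y,\varepsilon)\subset B$, choose $H\in\mathcal M$ that gives it mass at least $1/2$. By (1) and (3),
$$\frac\varepsilon2\le\mu\{u:T_u(G)\in B(y,\varepsilon)\}\le\mu\{u:T_u(F)\in B(y,(\Lambda+1)\varepsilon)\}=F\big(B(y,(\Lambda+1)\varepsilon)\big).$$
For some $c>0$ independent of $\varepsilon$, we can choose at least $c\varepsilon^{-d}$ such centres $y$ so that the larger balls are disjoint. Summing gives $c\varepsilon^{1-d}\le2$. This fails for small $\varepsilon$, since $d\ge2$. □

*Proof of Theorem 5.5.* We use the following case of Theorem 1.1 of González-Sanz and Sheng (2024). Let $f_t$ be positive densities on the closed unit ball such that $t\mapsto\log f_t$ is a $C^1$ curve in $C^{1,\gamma}$, for some $\gamma\in(0,1]$. Then the transport maps $\nabla\varphi_t$ from $\mu$ to $f_t$ form a $C^1$ curve in $C^{1,\alpha}$ for $0<\alpha<\gamma$. Moreover, $\partial_t\varphi_t$ is the solution, unique up to a constant, of the linearized Monge–Ampère problem. In particular, given $f_t$, the derivative $\partial_t\nabla\varphi_t$ is a linear function of $\partial_tf_t$.

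First, $Q_u$ is mixture-Lipschitz. Otherwise there are $z_n\to a\in\operatorname{int}\Delta_k$ such that
$$|Q_u(\mathbf F_{z_n})-Q_u(\mathbf F_a)|/t_n\to\infty,\qquad t_n=|z_n-a|.$$
Passing to a subsequence, assume that $t_{n+1}\le t_n/2$ and $(z_n-a)/t_n\to v$. Let $\zeta$ be smooth and supported in $(3/4,5/4)$, with $\zeta(1)=1$. Then
$$z(t)=a+tv+\sum_n(z_n-a-t_nv)\,\zeta(t/t_n)$$
is a $C^1$ curve with $z(0)=a$ and $z(t_n)=z_n$. This contradicts the differentiability of $t\mapsto Q_u(\mathbf F_{z(t)})$ at $0$.

Suppose now that $Q_u$ has finite CxLS complexity. Then (3) holds at some $F$, with density $f$ and potential $\varphi$. For a smooth function $\sigma$ of integral zero, let $\mathcal D\sigma$ be the derivative of $Q_u$ at $f$ in the direction $\sigma$. By (3), $|\mathcal D(h-f)|\le\Lambda$ for every density $h\in\mathcal M_{\rm sm}$.

For $\sigma\ne0$, choose a smooth function $\eta>|\sigma|$ with $\int\eta\le2\|\sigma\|_{L^1}$. Then $\sigma=(\eta+\sigma)-\eta$ is $\int\eta$ times a difference of two densities in $\mathcal M_{\rm sm}$. By linearity,
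$$|\mathcal D\sigma|\le4\Lambda\|\sigma\|_{L^1}. \tag{12}$$

It remains to show that the influence is unbounded, the phenomenon found by González-Sanz et al. (2026). A short argument suffices in our setting. Let $\chi$ be smooth and compactly supported, with $\nabla\chi(0)\ne0$. For small $\rho>0$, put $\xi=\chi((\cdot-u)/\rho)$, which has compact support in $U$. For small $|t|$, the function $\varphi+t\xi$ is the convex potential of a density $f_t\in\mathcal M_{\rm sm}$. These densities depend smoothly on $t$, and
$$\sigma:=\partial_tf_t\big|_{t=0}=-\operatorname{div}\big(f\cdot(\nabla\xi)\circ(\nabla\varphi)^{-1}\big),\qquad\mathcal D\sigma=\nabla\xi(u)=\frac{\nabla\chi(0)}\rho.$$
The function $\sigma$ is $O(\rho^{-2})$ and is supported on a set of volume $O(\rho^d)$. So (12) gives $\rho^{-1}=O(\rho^{d-2})$ as $\rho\downarrow0$, which is false for $d\ge2$. □
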